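\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage[top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\def\tto{\rightrightarrows}

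\title{Inexact Catching-Up Without Regularity:\\ Sweeping Processes Driven by Merely Closed Moving Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the catching-up algorithm, with exact or approximate projections, for perturbed sweeping processes in a Hilbert space. No geometric regularity of the moving set is assumed. If the set is closed and has right-continuous bounded variation, we prove that every uniform limit of the algorithm solves the sweeping process with Clarke's normal cone. This holds on every sequence of partitions whose mesh and total projection tolerance tend to zero. For ball-compact sets such limits exist, and the approximations approach the solution set uniformly. Although the normal cone need not have a closed graph in time and state, the weak cluster points of the discrete reactions turn out to be limiting normals at almost every time. The result is sharp in two respects, both already in the plane. First, bounded variation cannot be replaced by Moreau's bounded retraction, even when combined with any Hausdorff modulus of continuity that is superlinear at zero. In separable spaces, the conclusion is nevertheless recovered under bounded retraction for almost every sequence of stratified random partitions. Second, Clarke's cone cannot be replaced by the limiting cone. As an application, we justify the inexact algorithm for a class of complementarity systems with discontinuous inputs.
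\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau71,Moreau77} describes a point that is kept inside a moving set $C(t)$ by normal reactions. With an external forcing, it reads
\begin{equation}\label{SP0}
\dot x(t)\in -N(C(t);x(t))+F(t,x(t)),\qquad x(0)=x_0\in C(0).
\end{equation}
It is a basic model in plasticity, switched circuits and crowd motion (see, e.g., \cite{ABB,MV,MM}). Its standard discretization is the catching-up algorithm, which takes an explicit step along $F$ and then projects onto the set at the next node of a partition.

Projections usually have to be computed by an iterative method. Garrido and Vilches \cite{GV} allowed approximate projections lying in the set, and Garrido, Lioi and Vilches \cite{GLV} allowed slightly infeasible ones. In \cite{GLV}, convergence is established for Lipschitz motions in three situations: uniformly prox-regular sets, equi-uniformly subsmooth ball-compact sets, and a fixed ball-compact set (in the last two, along subsequences). Thus the set may move, or it may be irregular, but not both. Discontinuous motions are tested numerically in \cite{GLV} and left for future work.

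The three situations have a common feature. The algorithm produces normals to the sets at the nodes, whereas \eqref{SP0} requires normals to $C(t)$ at almost every $t$, and in each situation the passage from one to the other is made by upper semicontinuity of $(t,x)\mapsto\partial d_{C(t)}(x)$ on the graph of $C$. Closedness properties of this kind go back to Valadier \cite{Valadier} and underlie, for instance, \cite{BT,CMM,HNT,Vilches}. They fail for general sets. If $\rho(t)$ is the distance from $t$ to a Cantor set $K$ of positive measure, then
$$
C(t)=\{(\xi,\upsilon)\in\R^2:\ \upsilon\ge t-(\rho(t)-|\xi|)_+\}
$$
is a half-plane for every $t\in K$, but it has the normals $(\pm1,-1)$ near $(0,t)$ at arbitrarily close times.

The \emph{existence} of solutions is known without such closedness. For Lipschitz closed moving sets in finite dimensions it is due to Benabdellah \cite{Ben} and to Colombo and Goncharov \cite{CG}, who construct suitable catching-up approximations; the method of \cite{CG} rests on measurability properties of the normal cone. Thibault \cite{Thibault} reduces the problem to an unconstrained inclusion, and Jourani and Vilches \cite{JV} treat positively $\alpha$-far sets in Hilbert spaces. For discontinuous nonconvex motions, see \cite{CMM} for complements of convex sets and \cite{ANT,ET,Recupero} for prox-regular sets. The numerical question is different: the partitions are prescribed, the projections are inexact, and one needs \emph{every} limit to be a solution. To our knowledge, this question has not been answered for merely closed moving sets, even for Lipschitz motions in the plane with exact projections on uniform partitions.

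Our main result, Theorem \ref{main}, answers it. Let $C$ have closed values in a Hilbert space and right-continuous bounded variation, and let $F$ satisfy the usual convexity, semicontinuity and growth conditions. If the mesh and the sum of the tolerances tend to zero, then every uniform cluster point of the algorithm is a solution. If the sets are ball-compact, then cluster points exist and the distance from the approximations to the solution set tends to zero. Jumps may have any size and need not be nodes. The second and third convergence results of \cite{GLV} are special cases.

The proof has two ingredients. A projection step exhibits a normal at the scale of the step, and an approximation of this normal persists during a small fixed fraction of the time interval. A lemma of Cassels from metric Diophantine approximation \cite{Cassels,Gallagher} then shows that almost every time falls into these small fractions infinitely often, even when the intervals are selected according to the value of the reaction. Approximate projections are essential here, also for the exact algorithm: an exact projection at a node is an approximate, possibly infeasible, projection at the times just before it.

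We then determine how far the theorem extends. Moreau's convex theory \cite{Moreau77} only requires bounded \emph{retraction}, which lets the set expand freely. Theorem \ref{counter} shows that for merely closed sets this is not enough. The exact algorithm on a sequence of uniform partitions can converge to a curve that violates \eqref{SP0} almost everywhere, for a planar set with Lipschitz retraction whose Hausdorff modulus of continuity is as close to Lipschitz as we wish. Theorem \ref{random} shows that, in separable spaces, random partitions almost surely remove this failure. In particular, the existence part of Moreau's theorem holds for all ball-compact sets with right-continuous bounded retraction in such spaces. Finally, Proposition \ref{limiting} shows that Clarke's cone cannot be replaced by the limiting cone in our theorems, already in the plane.

Section \ref{S2} collects notation and three lemmas. Section \ref{S3} describes the algorithm and its basic estimates. Section \ref{S4} proves the main theorem. Section \ref{S5} treats bounded retraction, and Section \ref{S6} the limiting cone. Section \ref{S7} returns to complementarity systems, and Section \ref{S8} concludes.

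\section{Mathematical Preliminaries}\label{S2}

Throughout, $\H$ is a real Hilbert space with closed unit ball $\B$. For a nonempty closed set $S\subset\H$, we write $d_S$ for the distance function and $\Proj_S(y)$ for the possibly empty set of points of $S$ nearest to $y$. The set is \emph{ball-compact} if its intersection with each closed ball is compact. The excess and the Hausdorff distance are
$$
\exc(S,S'):=\sup_{x\in S}d_{S'}(x),\qquad \Haus(S,S'):=\max\{\exc(S,S'),\exc(S',S)\}.
$$

Let $x\in S$. The \emph{proximal normal cone} $N^P(S;x)$ consists of the vectors $\zeta$ such that $x\in\Proj_S(x+\lambda\zeta)$ for some $\lambda>0$, and hence for all smaller $\lambda>0$. The \emph{limiting normal cone} $N^L(S;x)$ consists of the weak limits of sequences $\zeta_j\in N^P(S;v_j)$ with $v_j\in S$ and $v_j\to x$. \emph{Clarke's normal cone} is $N(S;x)=\cco\,N^L(S;x)$. We shall use the fact that the points $y$ with $\Proj_S(y)\neq\emptyset$ are dense in $\H$. See \cite[Chapters 1 and 2]{CLSW} for all of this.

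By a \emph{weak cluster point} of a sequence we mean the weak limit of a subsequence. If $\H_0$ is a separable closed subspace with orthonormal basis $(b_i)_{i\geq 1}$, then
$$
|w|_*:=\sum_i2^{-i}|\langle w,b_i\rangle|\le\|w\|
$$
makes $\H_0$ a separable normed space and induces the weak topology on bounded subsets of $\H_0$.

For $\varepsilon,\eta\ge0$, the set of \emph{$\varepsilon$-$\eta$ approximate projections} of $y$ is
$$
\proj_S^{\varepsilon,\eta}(y):=\{z\in\H:\ d_S(z)\le\eta,\ \ \|y-z\|^2\le d_S^2(y)+\varepsilon\}.
$$
The notion is that of \cite{GLV}. We take the largest enlargement of $S$ and non-strict inequalities, so that both the approximate projections of \cite{GLV} and the exact ones are covered. This set is nonempty if $\varepsilon>0$ or if $S$ is ball-compact. Its elements satisfy
\begin{equation}\label{apx}
d_S(z)\le e\quad\text{and}\quad\|y-z\|\le d_S(y)+e,\qquad\text{where } e:=\sqrt\varepsilon+\eta.
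\end{equation}

The first lemma is a scale-invariant form of \cite[Lemma 1]{GV} and of its extension in \cite{GLV}.

\begin{lemma}\label{normal}
Let $S\subset\H$ be nonempty and closed, and let $m>0$, $K\ge1$ and $\alpha\in\,]0,1]$. Suppose that
$$
\|y-z\|\le Km,\qquad d_S(z)\le\alpha m,\qquad \|y-z\|\le d_S(y)+\alpha m.
$$
Then there are $v\in S$ and $\zeta\in N^P(S;v)$ such that
$$
\|v-z\|\le6m\sqrt{K\alpha}\qquad\text{and}\qquad\Big\|\zeta-\frac{y-z}{m}\Big\|\le14\sqrt{K\alpha}.
$$
\end{lemma}

\begin{proof}
Put $\tau:=\alpha m$, $D:=\|y-z\|$ and $u:=(y+z)/2$. Choose $u'$ with $\|u'-u\|\le\tau$ that has a nearest point $v$ in $S$. Since $d_S(u)\le D/2+\tau$, we have $\|v-u\|\le D/2+3\tau$. Moreover $\|v-y\|\ge D-\tau$, which gives $\|v-y\|^2\ge D^2-2D\tau$ (the right side is nonpositive if $D<\tau$). By the parallelogram law,
$$
\|v-z\|^2=2\|v-u\|^2+\tfrac12D^2-\|v-y\|^2\le8D\tau+18\tau^2\le26K\alpha m^2.
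$$
The vector $\zeta:=2(u'-v)/m$ belongs to $N^P(S;v)$. The second estimate follows from the identity $m\zeta-(y-z)=2(u'-u)+2(z-v)$.
\end{proof}

Let $\nu$ be a finite positive Borel measure on $]0,T]$. For an interval $I=\,]a,b]$ and $\alpha\in\,]0,1[$, consider its final portion
$$
I^\alpha:=\{t\in I:\ \nu(]t,b])\le\alpha\,\nu(I)\}.
$$
For Lebesgue measure, the next statement is a case of Cassels' lemma \cite{Cassels,Gallagher}. We need it for measures with singular parts and atoms, so we include a proof.

\begin{lemma}\label{cassels}
Let $\mathcal F_n$, $n\geq 1$, be finite families of intervals $]a,b]\subset\,]0,T]$ whose maximal length tends to $0$, and let $\alpha\in\,]0,1[$. Then $\nu$-almost every point that belongs to $\bigcup_{I\in\mathcal F_n}I$ for infinitely many $n$ also belongs to $\bigcup_{I\in\mathcal F_n}I^\alpha$ for infinitely many $n$.
\end{lemma}

\begin{proof}
We first check that $\nu(I^\alpha)\ge\alpha\nu(I)$ for $I=\,]a,b]$. Let $c:=\inf I^\alpha$. If $c=a$, then $I^\alpha=I$. Otherwise $I^\alpha=[c,b]$, because $t\mapsto\nu(]t,b])$ is right-continuous, and $\nu([c,b])=\lim_{t\uparrow c}\nu(]t,b])\ge\alpha\nu(I)$.

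Fix $n_0$ and put $\mathcal F:=\bigcup_{n\ge n_0}\mathcal F_n$. Let $A$ be the Borel set of points that belong to $\bigcup_{I\in\mathcal F_n}I$ for infinitely many $n$, but to no $I^\alpha$ with $I\in\mathcal F$. It suffices to prove that $\nu(A)=0$.

Let $U\supset A$ be open in $]0,T]$. The intervals $I\in\mathcal F$ contained in $U$ form a countable cover of $A$, and each satisfies $I^\alpha\subset U\setminus A$. Take finitely many of them. After discarding redundant intervals, which does not change the union, no point lies in more than two. Hence
$$
\alpha\,\nu\Big(\bigcup I\Big)\le\sum\nu(I^\alpha)\le2\nu(U\setminus A).
$$
Exhausting the cover gives $\alpha\nu(A)\le2\nu(U\setminus A)$. By outer regularity, the right side can be made arbitrarily small.
\end{proof}

The last lemma is a standard consequence of Mazur's lemma.

\begin{lemma}\label{mazur}
Let $\lambda$ be a finite measure and let $(u_n)$ be a uniformly bounded sequence converging weakly to $u$ in $L^2(\lambda;\H)$. Then, for $\lambda$-a.e.\ $t$, the point $u(t)$ lies in the closed convex hull of the weak cluster points of $(u_n(t))$.
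\end{lemma}

\begin{proof}
Suitable convex combinations of the tails of $(u_n)$ converge to $u$ almost everywhere. At a point $t$ of convergence, $\langle\xi,u(t)\rangle\le\limsup_n\langle\xi,u_n(t)\rangle$ for all $\xi\in\H$. By weak compactness, the right side equals $\langle\xi,w\rangle$ for some weak cluster point $w$. The separation theorem concludes the proof.
\end{proof}

\section{Inexact Catching-Up Algorithm for Discontinuous Sweeping Processes}\label{S3}

Let $C\colon[0,T]\tto\H$ have nonempty closed values, and let $x_0\in C(0)$. We consider two conditions on the motion. In both, $\kappa$ is a finite positive Borel measure on $]0,T]$, and the inequality is required for all $x\in\H$ and $0\le s\le t\le T$.
\begin{itemize}[leftmargin=4em]
\item[$(\H^C_{\rm var})$] $|d_{C(t)}(x)-d_{C(s)}(x)|\le(1+\|x\|)\,\kappa(]s,t])$.
\item[$(\H^C_{\rm ret})$] $d_{C(t)}(x)-d_{C(s)}(x)\le(1+\|x\|)\,\kappa(]s,t])$.
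\end{itemize}
The first holds if $\Haus(C(s),C(t))\le\kappa(]s,t])$, that is, if $C$ has right-continuous bounded variation. The second is weaker. It holds if $\exc(C(s),C(t))\le\kappa(]s,t])$, that is, if $C$ has right-continuous bounded retraction. The factor $1+\|x\|$ also allows rotations of unbounded sets. On $F\colon[0,T]\times\H\tto\H$ we impose the following.
\begin{itemize}[leftmargin=4em]
\item[$(\H^F_1)$] The values of $F$ are nonempty, closed and convex, and each $F(t,\cdot)$ is upper semicontinuous from the norm topology to the weak topology.
\item[$(\H^F_2)$] $F$ has a selection $f$ such that each $f(\cdot,x)$ is strongly measurable and $\|f(t,x)\|\le\beta(t)(1+\|x\|)$ for a.e.\ $t$ and all $x$, where $\beta\ge1$ is integrable.
\end{itemize}
The standing hypotheses of \cite{GLV} imply all four conditions, with $\kappa$ a multiple of Lebesgue measure and $\beta$ constant. From now on,
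$$
\nu:=\kappa+\beta(t)\dd t\qquad\text{and}\qquad\Phi(t):=\nu(]0,t]).
$$

\begin{definition}\label{sol}
A function $x\colon[0,T]\to\H$ is a \emph{solution} of the sweeping process
\begin{equation}\label{SP}
\mathrm dx\in-N(C(t);x(t))+F(t,x(t))\dd t,\qquad x(0)=x_0,
\end{equation}
if there are $g\in L^1([0,T];\H)$ and $w\in L^1(\nu;\H)$ such that
\begin{enumerate}[(i)]
\item $x(t)=x_0+\int_0^tg(s)\dd s-\int_{]0,t]}w\dd\nu$ for all $t\in[0,T]$;
\item $x(t)\in\Proj_{C(t)}(x(t^-))$, and in particular $x(t)\in C(t)$, for all $t\in\,]0,T]$;
\item $g(t)\in F(t,x(t))$ for Lebesgue-a.e.\ $t$, and $w(t)\in N(C(t);x(t))$ for $\nu$-a.e.\ $t$.
\end{enumerate}
\end{definition}

This is the usual formulation by differential measures (see \cite{ET,MM}), with the jump law (ii) added, since for general sets it does not follow from (iii). If $\kappa$ is absolutely continuous, these are the absolutely continuous solutions of \eqref{SP0} with integrable forcing $g$.

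For each $n$, take a partition $0=t_0^n<\dots<t^n_{N_n}=T$ with mesh $\mu_n$ and cells $I_k^n:=\,]t_k^n,t_{k+1}^n]$, together with tolerances $\varepsilon_k^n,\eta_k^n\ge0$. The \emph{inexact catching-up algorithm} of \cite{GLV} starts from $x_0^n:=x_0$ and chooses
\begin{equation}\label{alg}
y_k^n:=x_k^n+\int_{I_k^n}f(s,x_k^n)\dd s,\qquad x_{k+1}^n\in\proj^{\varepsilon_k^n,\eta_k^n}_{C(t_{k+1}^n)}(y_k^n).
\end{equation}
Set $e_k^n:=\sqrt{\varepsilon_k^n}+\eta_k^n$ and $e_{-1}^n:=0$. We always assume that
\begin{equation}\label{adm}
\mu_n\to0\qquad\text{and}\qquad\E_n:=\sum_ke_k^n\to0.
\end{equation}
For uniform partitions and tolerances independent of $k$, this is the condition $\varepsilon_n/\mu_n^2\to0$, $\eta_n/\mu_n\to0$ of \cite{GLV}.

For $t\in I_k^n$, put $\delta_n(t):=t_k^n$, $\theta_n(t):=t_{k+1}^n$, $m_n(t):=\nu(I_k^n)>0$, $y_n(t):=y_k^n$, and
$$
g_n(t):=f(t,x_k^n),\qquad w_n(t):=\frac{y_k^n-x_{k+1}^n}{\nu(I_k^n)},\qquad r_n(t):=\frac{e_{k-1}^n+e_k^n}{\nu(I_k^n)}.
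$$
We call $w_n$ the \emph{discrete reaction}. The relative tolerance $r_n$ satisfies $\int r_n\dd\nu\le2\E_n$. Therefore every subsequence has a further subsequence along which $r_n\to0$ $\nu$-a.e. The iterates are interpolated by
\begin{equation}\label{interp}
x_n(t):=x_0+\int_0^tg_n(s)\dd s-\int_{]0,t]}w_n\dd\nu,
\end{equation}
so that $x_n(t_k^n)=x_k^n$. When $\nu$ is a multiple of Lebesgue measure, this is the interpolation of \cite{GLV}. The iterates \eqref{alg} themselves are computed without any knowledge of $\nu$.

\begin{proposition}\label{bounds}
Assume $(\H^C_{\rm ret})$, $(\H_2^F)$ and \eqref{adm}. Let $R:=(1+\|x_0\|+2\sup_n\E_n)\exp(2\Phi(T))$. Then:
\begin{enumerate}[(a)]
\item $1+\|x_k^n\|\le R$, $\ 1+\|y_k^n\|\le R$, $\ \|g_n\|\le R\beta$ a.e., and $\|w_n\|\le R+r_n$.
\item $\|x_n(t)-x_n(s)\|\le2R\,\nu(]s,t])+2\E_n$ for $s\le t$. Consequently, $x_n(\theta_n(t))-x_n(t)\to0$ for all $t\in\,]0,T]$, and $x_n(\delta_n(t))-x_n(t)\to0$ if $t$ is not an atom of $\nu$.
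\item If $\{x_n(t):n\ge1\}$ is relatively compact for every $t$, then each subsequence of $(x_n)$ has a uniformly convergent subsequence.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{(a)}: We drop the index $n$ and write $a_k:=1+\|x_k\|$. We have $\|y_k-x_k\|\le a_k\int_{I_k}\beta$. By $(\H^C_{\rm ret})$ and \eqref{apx},
$$
d_{C(t_{k+1})}(y_k)\le\|y_k-x_k\|+d_{C(t_k)}(x_k)+a_k\kappa(I_k)\le a_k\nu(I_k)+e_{k-1}.
$$
Using \eqref{apx} again,
\begin{equation}\label{step}
\|y_k-x_{k+1}\|\le a_k\nu(I_k)+e_{k-1}+e_k.
\end{equation}
Hence $a_{k+1}$ and $1+\|y_k\|$ are at most $(1+2\nu(I_k))a_k+e_{k-1}+e_k$. By induction, they are at most $\big(a_0+\sum_{j\le k}(e_{j-1}+e_j)\big)\exp(2\Phi(t_{k+1}))\le R$. The bounds on $g_n$ and $w_n$ follow from $(\H_2^F)$ and \eqref{step}.

\textit{(b)}: The inequality follows from (a) and \eqref{interp}. Moreover, $\nu(]t,\theta_n(t)])\to0$ and $\nu(]\delta_n(t),t])\to\nu(\{t\})$.

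\textit{(c)}: For each $l\geq1$, the interval $[0,T]$ has a finite $1/l$-net for the pseudometric $|\Phi(t)-\Phi(s)|$. Extract a subsequence converging at the points of all these nets. Along it, (b) gives $\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|_\infty\le4R/l$ for every $l$.
\end{proof}

The next proposition reduces convergence to a pointwise property of the reactions. Define
$$
\Delta_n(t):=\sup\big\{|d_{C(\theta_n(t))}(z)-d_{C(t)}(z)|:\ 1+\|z\|\le R\big\}.
$$

\begin{proposition}\label{passage}
Assume $(\H^C_{\rm ret})$, $(\H_1^F)$, $(\H_2^F)$ and \eqref{adm}. Suppose that $\Delta_n(t)\to0$ at every atom $t$ of $\nu$.
\begin{enumerate}[(a)]
\item For all $t$, $d_{C(t)}(x_n(t))\to0$. If the sets $C(t)$ are ball-compact, each subsequence of $(x_n)$ has a uniformly convergent subsequence.
\item Suppose that $x_n\to x$ uniformly, that $r_n\to0$ $\nu$-a.e., and that
\begin{equation}\label{key}
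\text{for $\nu$-a.e.\ $t$, every weak cluster point of $(w_n(t))$ belongs to $N^L(C(t);x(t))$.}
\end{equation}
Then $x$ solves \eqref{SP}, with $w(t)\in\cco\big(N^L(C(t);x(t))\cap R\B\big)$ for $\nu$-a.e.\ $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{(a)}: The case $t=0$ is trivial. If $t$ is an atom, then $d_{C(t)}(x_n(\theta_n(t)))\le\E_n+\Delta_n(t)\to0$. If it is not, then $(\H^C_{\rm ret})$ gives
$$
d_{C(t)}(x_n(\delta_n(t)))\le\E_n+R\,\nu(]\delta_n(t),t])\to0.
$$
In both cases, Proposition \ref{bounds}(b) yields $d_{C(t)}(x_n(t))\to0$. A bounded sequence whose distance to a ball-compact set tends to zero is relatively compact, so Proposition \ref{bounds}(c) applies.

\textit{(b)}: The functions $\tilde w_n:=Rw_n/(R+r_n)$ satisfy $\|\tilde w_n\|\le R$ and $\|\tilde w_n-w_n\|\le r_n$. Along a subsequence, $\tilde w_n\rightharpoonup w$ in $L^2(\nu;\H)$ and $g_n/\beta\rightharpoonup g/\beta$ in $L^2(\beta\dd t;\H)$, for some $w$ and $g$. Passing to the weak limit in \eqref{interp} gives condition (i) of Definition \ref{sol}.

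By (a), $x(t)\in C(t)$ for all $t$. If $t$ is not an atom, then $x(t^-)=x(t)$ and (ii) holds. Let $t$ be an atom. Since $\delta_n(t)<t$ and the convergence is uniform, $x_n(\delta_n(t))\to x(t^-)$. As $\beta$ is integrable, also $y_n(t)\to x(t^-)$. Moreover $x_n(\theta_n(t))\to x(t)$, and \eqref{apx} gives
$$
\|y_n(t)-x_n(\theta_n(t))\|\le d_{C(t)}(y_n(t))+\Delta_n(t)+\E_n.
$$
In the limit we obtain (ii).

For $\nu$-a.e.\ $t$, the sequences $(\tilde w_n(t))$ and $(w_n(t))$ have the same weak cluster points. Lemma \ref{mazur} and \eqref{key} give the assertion on $w$. Finally, let $t$ not be an atom. Then $g_n(t)\in F(t,x_n(\delta_n(t)))$ and $x_n(\delta_n(t))\to x(t)$. By $(\H_1^F)$, each open half-space containing $F(t,x(t))$ contains $g_n(t)$ for large $n$. Thus all weak cluster points of $(g_n(t))$ lie in the closed convex set $F(t,x(t))$. Lemma \ref{mazur}, applied to $g_n/\beta$, completes the proof of (iii).
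\end{proof}

\section{The Case of Closed Moving Sets of Bounded Variation}\label{S4}

We now show that \eqref{key} is automatic under the two-sided condition $(\H^C_{\rm var})$.

\begin{theorem}\label{main}
Let $\H$ be a Hilbert space and let $C\colon[0,T]\tto\H$ have nonempty closed values. Assume $(\H^C_{\rm var})$, $(\H_1^F)$ and $(\H_2^F)$. Let $(x_n)$ be generated by \eqref{alg} and \eqref{interp}, with any partitions and tolerances satisfying \eqref{adm} and any choice of approximate projections.
\begin{enumerate}[(a)]
\item Suppose that $x_n\to x$ uniformly and $r_n\to0$ $\nu$-a.e. Then, for $\nu$-a.e.\ $t$, every weak cluster point of $(w_n(t))$ belongs to $N^L(C(t);x(t))$.
\item Every uniform limit $x$ of a subsequence of $(x_n)$ solves \eqref{SP}. It satisfies $\|x(t)-x(s)\|\le2R\,\nu(]s,t])$ for $s\le t$, and its reaction can be chosen with
$$
w(t)\in\cco\big(N^L(C(t);x(t))\cap R\B\big)\quad\text{for $\nu$-a.e.\ }t.
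$$
\item Suppose that the sets $C(t)$ are ball-compact. Then each subsequence of $(x_n)$ has a uniformly convergent subsequence, the set $\mathcal S$ of solutions of \eqref{SP} is nonempty, and
$$
\lim_{n\to\infty}\ \inf_{x\in\mathcal S}\ \sup_{t\in[0,T]}\|x_n(t)-x(t)\|=0.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
By $(\H^C_{\rm var})$,
\begin{equation}\label{Delta}
\Delta_n(t)\le R\,\nu(]t,\theta_n(t)])\to0\qquad\text{for all }t\in\,]0,T].
\end{equation}
Hence Proposition \ref{passage} applies to $(x_n)$ and to its subsequences.

\textit{(a)}: We first fix the exceptional set. The step functions $w_n$ take countably many values in all, so the closed span $\H_0$ of these values is separable. Let $(O_i)$ be a countable base of open sets of $(\H_0,|\cdot|_*)$. Let $\mathcal F_n^i$ be the family of cells of the $n$-th partition on which the value of $w_n$ lies in $O_i$. Apply Lemma \ref{cassels} to $(\mathcal F_n^i)_n$ with $\alpha=1/j$, for every $i$ and every $j\ge2$. We obtain a $\nu$-null set outside which $r_n(t)\to0$ and the following implication holds for all $i$ and $j$:
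\begin{equation}\label{often}
\begin{aligned}
&w_n(t)\in O_i\ \text{ for infinitely many }n\\
&\qquad\Longrightarrow\quad w_n(t)\in O_i\ \text{ and }\ \nu(]t,\theta_n(t)])\le\frac{m_n(t)}{j}\ \text{ for infinitely many }n.
\end{aligned}
\end{equation}

Fix $t$ outside this null set, and let $\bar w$ be a weak cluster point of $(w_n(t))$. Then $\bar w\in\H_0$, and each $O_i$ containing $\bar w$ contains $w_n(t)$ for infinitely many $n$. By \eqref{often}, there are indices $n_2<n_3<\cdots$ such that
\begin{equation}\label{good}
|w_{n_j}(t)-\bar w|_*<\frac1j\qquad\text{and}\qquad\nu(]t,\theta_{n_j}(t)])\le\frac{m_{n_j}(t)}{j}.
\end{equation}
The sequence $(w_n(t))$ is bounded by Proposition \ref{bounds}(a), so $w_{n_j}(t)\rightharpoonup\bar w$.

Along this new subsequence, the step of the algorithm is an approximate projection onto $C(t)$ itself, with a small relative error. Indeed, write
$$
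\hat y_j:=y_{n_j}(t),\qquad\hat z_j:=x_{n_j}(\theta_{n_j}(t)),\qquad\hat m_j:=m_{n_j}(t),\qquad\alpha_j:=r_{n_j}(t)+\frac Rj.
$$
The tolerance of this step is at most $r_{n_j}(t)\hat m_j$. By \eqref{Delta} and \eqref{good}, replacing $C(\theta_{n_j}(t))$ by $C(t)$ changes the distances from $\hat y_j$ and $\hat z_j$ by at most $R\hat m_j/j$. Therefore \eqref{apx} gives
$$
d_{C(t)}(\hat z_j)\le\alpha_j\hat m_j\qquad\text{and}\qquad\|\hat y_j-\hat z_j\|\le d_{C(t)}(\hat y_j)+\alpha_j\hat m_j.
$$
We have $\alpha_j\to0$ and $\hat y_j-\hat z_j=\hat m_jw_{n_j}(t)$. For large $j$, Lemma \ref{normal} applies with $S=C(t)$ and $K=R+1$. It provides $v_j\in C(t)$ and $\zeta_j\in N^P(C(t);v_j)$ with
$$
\|v_j-\hat z_j\|\le6\Phi(T)\sqrt{K\alpha_j}\to0\qquad\text{and}\qquad\|\zeta_j-w_{n_j}(t)\|\le14\sqrt{K\alpha_j}\to0.
$$
By Proposition \ref{bounds}(b), $\hat z_j\to x(t)$. Hence $v_j\to x(t)$ and $\zeta_j\rightharpoonup\bar w$, which means that $\bar w\in N^L(C(t);x(t))$.

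\textit{(b)}: Pass to a further subsequence along which $r_n\to0$ $\nu$-a.e. Apply (a) and Proposition \ref{passage}(b) to it. The estimate on $x$ follows from Proposition \ref{bounds}(b).

\textit{(c)}: By Proposition \ref{passage}(a) and (b) above, each subsequence of $(x_n)$ has a subsequence converging uniformly to an element of $\mathcal S$. This proves all three assertions.
\end{proof}

\begin{remark}
In the Lipschitz setting of \cite{GLV}, $\nu$ is a multiple of Lebesgue measure, $r_n\to0$ uniformly, and the limits are Lipschitz. Part (a) then says that, along any uniformly convergent subsequence and for a.e.\ $t$, all weak cluster points of $f(t,x_n(\delta_n(t)))-\dot x_n(t)$ are limiting normals to $C(t)$ at $x(t)$. Parts (b) and (c) contain the convergence statements of \cite[Sections 5 and 6]{GLV} and show that subsmoothness can be deleted from the first of them. For noncompact prox-regular sets, part (b) identifies the limit, but its existence still requires a Cauchy estimate such as the one in \cite[Section 4]{GLV}.
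\end{remark}

\begin{remark}
The whole sequence need not converge. For $C(t)=\R\setminus\,]-t,t[$, $F=\{0\}$ and $x_0=0$, the exact algorithm may produce $x_n(t)=(-1)^nt$. Under the assumptions of (c), it does converge whenever the solution is unique.
\end{remark}

\section{The Case of Bounded Retraction}\label{S5}

The estimates of Section \ref{S3} only use $(\H^C_{\rm ret})$, and retraction is the natural quantity for convex and prox-regular sets \cite{Moreau77,Recupero}. One might therefore expect Theorem \ref{main} to hold under this condition. It does not. In the next theorem, the Hausdorff distance may be H\"older continuous of every order less than one.

\begin{theorem}\label{counter}
Let $\omega\colon[0,1]\to[0,+\infty[$ be nondecreasing, with $\omega(u)/u\to+\infty$ as $u\downarrow0$. There is a map $C\colon[0,1]\tto\R^2$ with closed values and $0\in C(0)$ such that:
\begin{enumerate}[(a)]
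\item $\exc(C(s),C(t))\le2(t-s)$ and $\Haus(C(s),C(t))\le(t-s)+\omega(t-s)$ for $s\le t$.
\item On some sequence of uniform partitions with mesh tending to zero, the exact catching-up algorithm with $F=\{0\}$ and $x_0=0$ has unique projections and converges uniformly to $x(t)=(t/2,t)$.
\item $N(C(t);x(t))\subset\{0\}\times\R$ for a.e.\ $t$. In particular, $\dot x(t)\notin-N(C(t);x(t))$ for a.e.\ $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set is a rising half-plane with small protrusions. Just before each node, a needle grows from the boundary and attracts the projection sideways. Just after the node, the needle is covered by a flat bump, which then recedes with bounded speed. Different partitions use different lanes.

\textit{Construction.} For $j\ge2$, choose integer powers $h_j$ of $2$ such that
$$
h_j\le2^{-8j},\qquad h_{j+1}\le h_j/16,\qquad\omega(u)\ge2^ju\ \text{ for }u\in[0,h_j].
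$$
Set $\tau_j:=2^{-j}$, $\sigma_j:=2^{-j}h_j$, $\ell_j:=2^jh_j$ and $a_j(t):=(t-\tau_j)/2$. Define continuous functions $q_j\le p_j$ on $\R$ as follows.
\begin{itemize}
\item $q_j$ vanishes outside $]0,h_j[$, equals $h_j/2$ at $\sigma_j$, and is affine on $[0,\sigma_j]$ and on $[\sigma_j,h_j]$.
\item $p_j$ equals $q_j$ outside $]-\sigma_j,\sigma_j[$, equals $h_j/2$ on $[0,\sigma_j]$, and is affine on $[-\sigma_j,0]$.
\end{itemize}
Both take values in $[0,h_j/2]$ and have slopes in $[-1,2^j]$. For $\theta\in h_j\Z\,\cap\,]\tau_j,1]$, define a \emph{protrusion of level $j$} by
$$
b_{j,\theta}(t,\xi):=\begin{cases}p_j(t-\theta)&\text{if }\xi=a_j(\theta),\\[2pt]
q_j(t-\theta)\big(1-|\xi-a_j(\theta)|/\ell_j\big)_+&\text{otherwise.}\end{cases}
$$
Let $b:=\sup_{j,\theta}b_{j,\theta}$ and
$$
C(t):=\{(\xi,\upsilon)\in\R^2:\ \upsilon\ge t-b(t,\xi)\}.
$$
Each $b_{j,\theta}(t,\cdot)$ is upper semicontinuous, and $b$ is a uniform limit of finite maxima of protrusions. Hence $C(t)$ is closed, and clearly $0\in C(0)$. If $b_{j,\theta}(t,\xi)>0$, then $|t-\theta|<h_j$ and $|\xi-a_j(\theta)|<\ell_j$. Since $\theta\ge\tau_j+h_j$, it follows that
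\begin{equation}\label{lane}
b_{j,\theta}(t,\xi)>0\quad\Longrightarrow\quad t>\tau_j\ \text{ and }\ |\xi-a_j(t)|\le\ell_j+h_j/2\le\tau_j/16.
\end{equation}

\textit{(a)}: Let $u:=t-s\ge0$. The difference $b_{j,\theta}(t,\xi)-b_{j,\theta}(s,\xi)$ is at least $-u$, and its absolute value is at most $\min\{2^ju,h_j\}\le\omega(u)$. Both bounds pass to $b$. Moving points vertically gives (a).

\textit{(b)}: Fix $j$ and use the uniform partition with step $h:=h_j$. We claim that the iterate at a node $\theta$ is
$$
X(\theta):=\begin{cases}(0,\theta)&\text{if }\theta\le\tau_j,\\ (a_j(\theta),\theta-h/2)&\text{if }\theta>\tau_j.\end{cases}
$$
The claim implies (b). To prove it, let $\theta>0$ be a node and $P:=X(\theta-h)$. For $i\ge j$ we have $\theta\in h_i\Z$. Thus, at time $\theta$, level $i$ adds nothing to the half-plane $\{\upsilon\ge\theta\}$ if $\theta\le\tau_i$, and it adds exactly the needle $\{a_i(\theta)\}\times[\theta-h_i/2,\theta]$ if $\theta>\tau_i$.

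Suppose that $\theta\le\tau_j$. By \eqref{lane}, the levels $i\le j$ are absent. Let $i>j$ with $\tau_i<\theta$. Since $\tau_i$ is either a multiple of $h$ or at most $h/2$, we have $a_i(\theta)\ge h/4$. The squared distance from $P=(0,\theta-h)$ to the needle of level $i$ is therefore at least
$$
\frac{h^2}{16}+\Big(h-\frac{h_i}2\Big)^2>h^2+h\Big(\frac h{16}-h_i\Big)\ge h^2.
$$
So the unique projection of $P$ is $(0,\theta)$.

Suppose that $\theta>\tau_j$. The first coordinate of $P$ is $a_j(\theta)-h/2$. By \eqref{lane}, a point added by a level $i\ne j$ has a first coordinate that differs from $a_j(\theta)$ by at least
$$
\frac{|\tau_i-\tau_j|}2-\frac{\tau_i}{16}\ge\frac3{16}\max\{\tau_i,\tau_j\}>3h.
$$
Its distance from $P$ thus exceeds $2h$. The point of the needle of level $j$ nearest to $P$ is its tip $X(\theta)$. If $\theta=\tau_j+h$, the distances from $P$ to the tip and to the half-plane are $h/\sqrt2$ and $h$. If $\theta>\tau_j+h$, they are $\sqrt5\,h/2$ and $3h/2$. In both cases the tip is the unique projection, and the claim follows.

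\textit{(c)}: The set of $t\in[0,1]$ within distance $\sigma_i$ of $h_i\Z$ has measure $2^{1-i}$. By the Borel--Cantelli lemma, almost every $t$ avoids these sets for all $i\ge i_0(t)$. For such $t$ and $i$, we have $p_i(t-\theta)=q_i(t-\theta)$ for all $\theta\in h_i\Z$, so every $b_{i,\theta}(t,\cdot)$ is $2^{-i}$-Lipschitz. By \eqref{lane}, all levels up to $i$ vanish on the interval $|\xi-t/2|<\tau_i/4$. Hence $b(t,\cdot)$ is $2^{-i}$-Lipschitz on this interval. The proximal normals to $C(t)$ near $x(t)$ therefore satisfy $|\zeta_1|\le2^{-i}|\zeta_2|$. Since $i\ge i_0(t)$ is arbitrary, $N^L(C(t);x(t))\subset\{0\}\times\R$, and (c) follows.
\end{proof}

The example exploits a resonance between the moving set and the nodes. We now show that random nodes exclude this. Put $M:=\Phi(T)$ and
$$
Q(u):=\min\{t\in[0,T]:\Phi(t)\ge u\},\qquad u\in[0,M].
$$
The function $Q$ is nondecreasing and carries Lebesgue measure to $\nu$. Since $\beta\ge1$, it is $1$-Lipschitz, with $Q(0)=0$ and $Q(M)=T$. For each $n$, let $U_1^n,\dots,U_n^n$ be independent, with $U_k^n$ uniformly distributed on $J_k^n:=\,](k-1)M/n,kM/n]$. The $n$-th \emph{stratified random partition} has the nodes $0,Q(U_1^n),\dots,Q(U_n^n),T$, with repetitions removed. If $\nu$ is a multiple of Lebesgue measure, this amounts to drawing one node in each cell of the uniform partition.

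\begin{theorem}\label{random}
Let $\H$ be separable and let $C$ have nonempty closed values and satisfy $(\H^C_{\rm ret})$. Fix an integrable $\beta\ge1$. With probability one, the stratified random partitions have the following property. Conclusions (b) and (c) of Theorem \ref{main} hold for every $x_0\in C(0)$, every $F$ and $f$ satisfying $(\H_1^F)$ and $(\H_2^F)$ with this $\beta$, all tolerances with $\E_n\to0$, and every choice of approximate projections.

In particular, if $\H$ is separable and the sets $C(t)$ are ball-compact, then \eqref{SP} has a solution under $(\H^C_{\rm ret})$, $(\H_1^F)$ and $(\H_2^F)$.
\end{theorem}

In this proof, unlike that of Theorem \ref{main}, measurability of the normal cone is used as a substitute for closedness, in the spirit of \cite{CG}.

\begin{proof}
The mesh is at most $2M/n$. If $t$ is an atom of $\nu$, then $Q=t$ on an interval of length $\nu(\{t\})$. Thus $t$ is a node, and $\Delta_n(t)=0$, for all large $n$. So Proposition \ref{passage} applies to every outcome.

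\textit{Step 1: countably many sets of times.} For each $z$, the function $t\mapsto d_{C(t)}(z)-(1+\|z\|)\kappa(]0,t])$ is nonincreasing. Since $d_{C(t)}$ is $1$-Lipschitz and $\H$ is separable, $(t,z)\mapsto d_{C(t)}(z)$ is Borel. Hence
$$
\Gamma:=\{(t,v,\zeta)\in\,]0,T]\times\H\times\B:\ v\in C(t),\ \zeta\in N^P(C(t);v)\}
$$
is a Borel set: it is described by the conditions that $d_{C(t)}(v)=0$ and that $d_{C(t)}(v+\zeta/l)=\|\zeta\|/l$ for some integer $l\geq1$. Let $(O_i)$ be a countable base of open sets of $(\H,\|\cdot\|)\times(\B,|\cdot|_*)$, and put
$$
A_i:=\{t:\ (t,v,\zeta)\in\Gamma\text{ for some }(v,\zeta)\in O_i\}.
$$
These sets depend only on $C$. They are projections of Borel subsets of a Polish space, so they are universally measurable \cite[Theorem 21.10]{Kechris}.

\textit{Step 2: the event of probability one.} We claim that, almost surely,
\begin{equation}\label{event}
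\nu(\{t\notin A_i:\ \theta_n(t)\in A_i\})\to0\qquad\text{for every }i.
\end{equation}
Fix $i$, and let $\chi$ be the characteristic function of $Q^{-1}(A_i)$. Let $\pi_k^n$ be the mean value of $\chi$ on $J_k^n$. If $u\in J_k^n$ with $k<n$, then $\theta_n(Q(u))$, the first node not smaller than $Q(u)$, is one of $Q(u)$, $Q(U_k^n)$ and $Q(U_{k+1}^n)$. The measure in \eqref{event} is therefore at most
$$
Z_n:=\frac Mn+\frac Mn\sum_{k<n}(1-\pi_k^n)\big(\chi(U_k^n)+\chi(U_{k+1}^n)\big).
$$
The step functions equal to $\pi_k^n$ on $J_k^n$ converge to $\chi$ in $L^1$, and so do their translates by $M/n$. Thus
$$
\mathbb E Z_n=\frac Mn+\frac Mn\sum_{k<n}(1-\pi_k^n)(\pi_k^n+\pi_{k+1}^n)\longrightarrow2\int_0^M(1-\chi)\chi\dd u=0.
$$
Each of the independent variables $\chi(U_k^n)$ enters $Z_n$ with a coefficient in $[0,2M/n]$. Hoeffding's inequality \cite{Hoeffding} gives $\mathbb P(Z_n>\mathbb EZ_n+c)\le\exp(-nc^2/(2M^2))$ for all $c>0$. By the Borel--Cantelli lemma, $Z_n\to0$ almost surely, which proves the claim.

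\textit{Step 3: identification of the limit.} Fix an outcome satisfying \eqref{event}, any data as in the statement, and a subsequence with $x_n\to x$ uniformly. After a further diagonal extraction, the following hold for $\nu$-a.e.\ $t$: we have $r_n(t)\to0$, and for each $i$, if $\theta_n(t)\in A_i$ for infinitely many $n$, then $t\in A_i$.

Fix such a $t$ and a weak cluster point $\bar w$ of $(w_n(t))$. For large $n$, apply Lemma \ref{normal} to the step containing $t$, with $S=C(\theta_n(t))$, $m=m_n(t)$, $K=R+1$ and $\alpha=r_n(t)+1/n$. We obtain $v_n\to x(t)$ and $\zeta_n\in N^P(C(\theta_n(t));v_n)$ with $\zeta_n-w_n(t)\to0$. In particular, $\zeta_n/K\in\B$ for large $n$. If $O_i$ contains $(x(t),\bar w/K)$, it contains $(v_n,\zeta_n/K)$ for infinitely many $n$. For these $n$ we have $\theta_n(t)\in A_i$, and so $t\in A_i$. Thus every neighborhood of $(x(t),\bar w/K)$ contains a pair $(v,\zeta)$ with $v\in C(t)$ and $\zeta\in N^P(C(t);v)\cap\B$. Since the topology is metrizable, $\bar w\in N^L(C(t);x(t))$.

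This proves \eqref{key}. Conclusions (b) and (c) now follow from Propositions \ref{bounds} and \ref{passage}, as in the proof of Theorem \ref{main}. For the last assertion, use exact projections, which exist by ball-compactness.
\end{proof}

\section{The Case of the Limiting Normal Cone}\label{S6}

By Theorem \ref{main}(a), convexification enters only when the reactions are averaged in time. For sets definable in an o-minimal structure, solutions with the limiting cone are known to exist \cite{BR,GR}. We show that the convexification in our theorems cannot be removed, whatever algorithm is used. The dimension of the example is the smallest possible, since $N^L=N$ on the real line.

\begin{proposition}\label{limiting}
There are sets $C(t)\subset\R^2$, $t\ge0$, each the graph of a $1$-Lipschitz function, with $0\in C(0)$ and $\Haus(C(s),C(t))\le5|t-s|$, such that the problem
$$
\dot x(t)\in-N^L(C(t);x(t))\ \text{ a.e.},\qquad x(t)\in C(t),\qquad x(0)=0,
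$$
has no absolutely continuous solution on any interval $[0,T]$ with $T>0$.
\end{proposition}

\begin{proof}
We use a tiling by pyramids, a classical device for implicit first-order equations (see \cite{DM}). On the $(t,\xi)$-plane, introduce the coordinates $u:=\xi-3t$ and $v:=\xi-5t$. Write the open half-plane $\Omega:=\{\xi<t\}$ as a countable union of closed dyadic squares in the coordinates $(u,v)$, with disjoint interiors. Let $Z$ be the complement in the plane of the union of these interiors. Let $\psi$ be the distance to $Z$ in the norm $\max\{|u|,|v|\}$, and put
$$
C(t):=\{(\xi,\psi(t,\xi)):\ \xi\in\R\}.
$$
The function $\psi$ is $1$-Lipschitz in $\xi$, is $5$-Lipschitz in $t$, and vanishes outside $\Omega$. Near any point of $\Omega$ that is on no side and no diagonal of a square, $\psi$ has the form $\pm(\xi-ct)+\text{const}$, with $c\in\{3,5\}$.

Every proximal normal to the graph of a $1$-Lipschitz function satisfies $|\zeta_1|\le|\zeta_2|$, and hence so does every limiting normal. A solution $x=(\xi,\upsilon)$ would therefore satisfy
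\begin{equation}\label{cone}
\upsilon(t)=\psi(t,\xi(t))\qquad\text{and}\qquad|\dot\xi(t)|\le|\dot\upsilon(t)|\quad\text{a.e.}
\end{equation}
Recall that the derivative of an absolutely continuous function vanishes a.e.\ on the preimage of a countable set. We distinguish three cases according to the position of $(t,\xi(t))$. All assertions are up to null sets of times.
\begin{enumerate}[(i)]
\item In $Z$ we have $\upsilon=0$, so $\dot\xi=0$ by \eqref{cone}. On the sides of the squares, which lie in $Z$, one of $u$ and $v$ belongs to a countable set, so also $\dot\xi\in\{3,5\}$. Hence no time is spent on the sides.
\item On the diagonals, $u-v=2t$ or $u+v=2\xi-8t$ belongs to a countable set. The first alternative concerns countably many times. The second gives $\dot\xi=4$ and $|\dot u|=|\dot v|=1$, so $|\dot\upsilon|\le1$, contrary to \eqref{cone}. Hence no time is spent on the diagonals.
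\item In the rest of $\Omega$, the set $C(t)$ is locally a segment of direction $(1,\pm1)$. Thus $\dot\xi\pm\dot\upsilon=0$ and $\dot\upsilon=\pm(\dot\xi-c)$, which give $\dot\xi=c/2\ge3/2$.
\end{enumerate}
Consequently, $\rho(t):=t-\xi(t)$ satisfies $\dot\rho=1$ a.e.\ on $\{\rho\le0\}$ and $\dot\rho\le-1/2$ a.e.\ on $\{\rho>0\}$. Then $\rho^2$ is nonincreasing and $\rho(0)=0$, so $\rho\equiv0$. This contradicts $\dot\rho=1$ a.e.\ on $\{\rho\le0\}$.
\end{proof}

\section{An Application to Complementarity Dynamical Systems}\label{S7}

Consider, in finite dimensions, the linear complementarity system
$$
\dot x(t)=Ax(t)+B\lambda(t)+Eu(t),\qquad0\le\lambda(t)\perp Hx(t)+Gu(t)+c\ge0,
$$
where $PB=H^\top$ for a symmetric positive definite matrix $P$. Following Brogliato and Thibault \cite{BrT}, the variable $z=P^{1/2}x$ is governed by the sweeping process \eqref{SP} with
\begin{equation}\label{LCS}
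C(t)=P^{1/2}\{x:\ Hx+Gu(t)+c\ge0\},\qquad F(t,z)=\{P^{1/2}(AP^{-1/2}z+Eu(t))\}.
\end{equation}
When $G\ne0$, a jump of the input can make the set jump. The last experiment of \cite{GLV}, a diode circuit driven by a square wave, is of this kind and lies outside the theory of that paper. Well-posedness for such convex problems is classical (see \cite{ANT,BrT,ET}). The next corollary justifies the inexact algorithm, with the right-continuous version of the input.

\begin{corollary}
Let $u$ be right-continuous and of bounded variation. Suppose that the sets in \eqref{LCS} are nonempty and that $z_0\in C(0)$. Then \eqref{SP} has a unique solution $z$ starting from $z_0$. Under \eqref{adm}, the iterates of the inexact algorithm satisfy
$$
\max_k\|z_k^n-z(t_k^n)\|\to0,
$$
whether or not the jump times of $u$ are nodes.
\end{corollary}

\begin{proof}
By Hoffman's error bound \cite{Hoffman}, there is $L$ such that $\Haus(C(s),C(t))\le L\|u(t)-u(s)\|$. So $(\H^C_{\rm var})$ holds with $\kappa=L|\mathrm du|$. The conditions on $F$ are clear, and Theorem \ref{main}(c) applies. It remains to prove uniqueness. The difference $\varphi$ of two solutions is right-continuous and of bounded variation, so it satisfies Moreau's inequality $\mathrm d\|\varphi\|^2\le2\langle\varphi,\mathrm d\varphi\rangle$ (see \cite{MM}). Normal cones to convex sets are monotone, and therefore
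$$
\|\varphi(t)\|^2\le2\|P^{1/2}AP^{-1/2}\|\int_0^t\|\varphi(s)\|^2\dd s.
$$
Gronwall's inequality gives $\varphi=0$.
\end{proof}

Condition $(\H^C_{\rm var})$ is preserved by finite unions, because the distance to a union is the minimum of the distances. Theorem \ref{main}(c) therefore also covers disjunctive constraints, where $C(t)$ is a finite union of nonempty polyhedra of the form \eqref{LCS}. Such sets are in general not subsmooth, and the conclusion is then convergence to the solution set.

\section{Concluding Remarks}\label{S8}

For ball-compact sets of right-continuous bounded variation, the inexact catching-up algorithm approaches the solution set of the sweeping process without any assumption on the shape of the sets. Without compactness, its uniform limits are still solutions whenever they exist. What matters is a two-sided control of the motion. Under a one-sided control, prescribed partitions can produce a wrong limit, while stratified random partitions almost surely do not, at least in separable spaces.

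Our results are qualitative and provide no rate. It would be interesting to know which solutions are limits of the algorithm when uniqueness fails, and for which classes of nonregular sets the distance to the solution set can be estimated in terms of the mesh and the tolerances.

\end{document}
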